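\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\bd}{blockdiag}
\def\A{{\rm A}}
\def\B{{\rm B}}
\def\La{\Lambda}
\def\eps{\varepsilon}
\def\Cs{\mathcal C}
\def\Xs{\mathcal X}
\def\Hs{\mathcal H}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\bib{\vskip6pt\par\noindent\hangindent=1cm\hangafter=1}

\begin{document}

\begin{center}
{\Large\bf Wishart Approximation and Higher Order Asymptotics for\\[1mm]
Linear Mixed Models with Crossed Random Effects}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf Abstract}\vskip2mm

Jiang, Wand and Ghosh found the leading term normal limit of the maximum likelihood estimators in Gaussian linear mixed models with crossed random intercepts and slopes, subject to unspecified regularity conditions. We replace this limit by a finite sample approximation built from independent normal, Wishart and chi-squared variables. It applies to every global maximizer of the likelihood or restricted likelihood. Under explicit design conditions its error, in total variation and in moments, has order $\delta^2$, where $\delta$ is the number of rows plus columns divided by the sample size. The exponent cannot be improved. Cells may be empty, and the numbers of rows and columns need not diverge. Consequences include three-term covariance expansions, which answer a conjecture of those authors, and confidence bounds with coverage error of order $\delta^2$.

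\vskip2mm\noindent
\textit{Keywords:} Higher order asymptotics, maximum likelihood estimation, total variation, variance components.

\section{Introduction}

Crossed random effects arise when each response belongs to two groupings, neither of which refines the other. Experiments in which participants respond to a common pool of words are a standard example (Baayen \textit{et al.}, 2008). We call the $m$ levels of one grouping rows and the $m'$ levels of the other columns. The sample size $N$ is often large while one of $m$ and $m'$ is modest. A normal approximation for the estimated covariance parameters is then limited by the number of levels, however many responses are collected.

Miller (1977) and Jiang (1996) proved asymptotic normality for broad classes of variance component models. Lyu \textit{et al.} (2024) obtained explicit normal limits for balanced crossed designs with random intercepts, with no Gaussian assumption and no restriction on relative growth rates. Jiang, Wand \& Ghosh (2024), hereafter JWG, allowed multivariate random slopes and unequal cell counts in the Gaussian case. Their Result 1 is our starting point. It takes $m$ and $m'$ to diverge at the same rate, and all cell counts to diverge at a common rate $n=o(m)$. It also assumes further regularity conditions that are not identified. JWG conjecture that the second terms of the covariance matrices resemble, or equal, those found for nested models by Maestrini \textit{et al.} (2024).

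Later work has gone in other directions. Jiang (2025) proved asymptotic normality for generalized linear mixed models with crossed effects, and Lyu \textit{et al.} (2025) approximated the inverse response covariance matrix of unbalanced designs. Ekvall \& Bottai (2025) bounded the error of the normal approximation to the \emph{score}, uniformly up to the boundary of the parameter space; see also Shedden \& Ekvall (2026). We know of no error bound for the law of the estimators themselves in the JWG model, and no expansion of their covariances beyond the leading term.

This article provides both. We show that the estimators behave as though the data had been reduced to independent Wishart matrices, as happens exactly in balanced analysis of variance. In the JWG setting, with predictors having four moments, the total variation error is $O_P\{(mn)^{-2}\}$. For comparison, normal approximation of a Wishart matrix with $m-1$ degrees of freedom has error of order $m^{-1/2}$. Result 1 of JWG follows with no extra regularity conditions. Their conjecture turns out to hold for the fixed effects, up to a factor measuring imbalance. For the maximum likelihood estimators of the covariance matrices, the nested-type term is preceded by a larger one that couples rows with columns.

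The closest antecedent of the approximation is due to Thomas \& Hultquist (1978), who found that the unweighted sum of squares of class means in an unbalanced one-way model is nearly a multiple of a chi-squared variable. Our proof rests on the observation that the first order effect of imbalance on the likelihood estimators averages to zero under rotations of the row and column contrasts. It also uses three established devices: Hellinger affinity bounds on a finite net (e.g.\ Wong \& Shen, 1995), Gaussian integration by parts for total variation estimates (e.g.\ Bally \& Caramellino, 2014), and the parity argument of Kackar \& Harville (1984).

Section \ref{sec:model} sets out the model and Section \ref{sec:main} states the main result. Section \ref{sec:nested} gives the covariance expansions, Section \ref{sec:utility} treats confidence bounds, and Section \ref{sec:conc} concludes. All proofs are in the supplement that follows the references.

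\section{Model Description and Maximum Likelihood Estimation}\label{sec:model}

For $1\le i\le m$, $1\le i'\le m'$ and $1\le j\le n_{ii'}$, let
\begin{equation}\label{eq:model}
\begin{gathered}
Y_{ii'j}=x_{\A ii'j}^T(\beta_\A+U_i+U'_{i'})+x_{\B ii'j}^T\beta_\B+e_{ii'j},\\
U_i\sim N(0,\Sigma),\qquad U'_{i'}\sim N(0,\Sigma'),\qquad e_{ii'j}\sim N(0,\sigma^2),
\end{gathered}
\end{equation}
with all random effects and errors independent given the predictors. The counts $n_{ii'}$ may be zero and their sum is $N$. The vector $x_\A$ has length $d\ge1$, while $x=(x_\A,x_\B)$ and $\beta=(\beta_\A,\beta_\B)$ have length $p\ge d$. Stacking gives the response $Y$ and the $N\times p$ matrix $X=[X_\A\ X_\B]$. Predictors are held fixed unless stated otherwise. True values carry a superscript $0$, and the true $\Sigma$, $\Sigma'$ and $\sigma^2$ are positive definite.

Let $\ell$ be the Gaussian log-likelihood of $Y$. A hat denotes any measurable global maximizer, over all $\beta$, $\Sigma\succeq0$, $\Sigma'\succeq0$ and $\sigma^2>0$, of
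$$\ell-\tfrac12(1-\iota)\log\det\{X^T\Cov(Y)^{-1}X\}.$$
Here $\iota=1$ gives maximum likelihood (ML), $\iota=0$ gives restricted maximum likelihood (REML), and $\succeq$ is the positive semidefinite order.

Our results are expressed through the least squares fit that treats the row and column effects as fixed and summing to zero. Let $h_i^T$ be the $i$th row of an $m\times(m-1)$ matrix whose columns are orthonormal and orthogonal to the vector of ones. Define $h'_{i'}$ likewise for $m'$. Let $F$ be the matrix with rows
$$\big(x_{ii'j}^T,\ \ h_i^T\otimes x_{\A ii'j}^T,\ \ (h'_{i'})^T\otimes x_{\A ii'j}^T\big),$$
and partition $(F^TF)^{-1}=[K_{ab}]_{0\le a,b\le2}$ accordingly. Put
$$\nu_1=m-1,\qquad \nu_2=m'-1,\qquad \nu_3=N-p-d(\nu_1+\nu_2).$$
For $a=1,2$, let $R_a$ be the average of the $\nu_a$ diagonal $d\times d$ blocks of $K_{aa}$. We use the invertible linear reparameterization $\theta=(\beta,\La)$, where
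$$\La=(\La_1,\La_2,\La_3)=(\Sigma+\sigma^2R_1,\ \Sigma'+\sigma^2R_2,\ \sigma^2).$$
Finally, define the following functions of $\La$:
$$\Omega=\frac{\Sigma}{m}+\frac{\Sigma'}{m'},\qquad
\Gamma=\bd(\Omega,O)+\sigma^2K_{00},\qquad
Q=\mbox{upper left $d\times d$ block of }\Gamma^{-1}.$$

\section{Wishart Approximation Result}\label{sec:main}

We first define the approximating law. Take independent variables
\begin{equation}\label{eq:ideal}
\beta^*\sim N(\beta^0,\Gamma^0),\qquad \nu_aT_a\sim\mbox{Wishart}(\nu_a,\La_a^0),\quad a=1,2,3,
\end{equation}
so that $T_3$ is a multiple of a chi-squared variable. For REML put $\La^*=T=(T_1,T_2,T_3)$. For ML, $\La^*$ is a small adjustment of $T$. Both cases are covered by the equations
\begin{equation}\label{eq:pivot}
\begin{gathered}
T_1=\La_1+\iota\frac{\La_1Q\La_1}{m\nu_1},\qquad
T_2=\La_2+\iota\frac{\La_2Q\La_2}{m'\nu_2},\\
T_3=\La_3+\iota\frac{\La_3}{\nu_3}\Big[p-\tr\Big\{Q\Big(\frac{\La_1}{m}+\frac{\La_2}{m'}\Big)\Big\}\Big].
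\end{gathered}
\end{equation}
Let $\La^*$ be their solution in $\mathcal B(T)=\{\La:\frac12T_a\preceq\La_a\preceq\frac32T_a,\ a=1,2,3\}$. If there is not exactly one such solution, put $\La^*=T$; the proof shows that this has negligible probability. Write $\theta^*=(\beta^*,\La^*)$.

Next, put $m_*=\min(m,m')$ and
$$\delta=\frac{m+m'}{N},\qquad
\eta=\frac1N\big\|X_\B^T(P_Z-P_\A)X_\B\big\|,\qquad
\eps=\delta(\delta+\eta).$$
Here $\|\cdot\|$ is the Euclidean or spectral norm, $P_\A$ projects onto the columns of $X_\A$, and $P_Z$ projects onto all columns of $F$ other than those of $X_\B$. If $p=d$ then $\eta=0$. Standardized estimation error is measured by
$$\omega(\theta)=1+\|(\Gamma^0)^{-1/2}(\beta-\beta^0)\|+\|\La-\La^0\|_\nu,\qquad
\|B\|_\nu^2=\sum_{a=1}^3\nu_a\tr(B_a^2).$$
With $W=\bd\{NI_p,(N/m)I_{d\nu_1},(N/m')I_{d\nu_2}\}$, the assumptions are:
\begin{itemize}
\item[(B1)] $F^TF\succeq\gamma W$ and $\tr(X^TX)\le N/\gamma$, for a constant $\gamma>0$.
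\item[(B2)] $\log\max(m,m')\le m_*$.
\end{itemize}

\begin{theorem}\label{thm:main}
Fix $r\ge0$. There are positive constants $m_0$, $\delta_0$ and $C$, depending only on $r$, $p$, $\gamma$ and the true $(\Sigma,\Sigma',\sigma^2)$, with the following property. For every design that satisfies (B1), (B2), $m_*\ge m_0$ and $\delta\le\delta_0$, the ML and REML estimators exist almost surely, and
$$\big|E\phi(\wh\theta)-E\phi(\theta^*)\big|\le C\,\delta(\delta+\eta)
\quad\mbox{for all Borel functions $\phi$ with }|\phi|\le\omega^r.$$
\end{theorem}

Taking $r=0$ bounds the total variation distance, and larger $r$ gives moments. The power of $\delta$ is the best possible over this class of designs.

\begin{proposition}\label{prop:sharp}
Consider REML in the intercept-only model, $p=d=1$ and $x=1$, with all three true variances equal to $1$. There are $c,\gamma>0$ such that, for each large integer $n$, some sequence of designs has $m=m'\to\infty$, $\delta=2/(3n)$ and $\eta=0$, satisfies (B1), and has
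$\liminf d_{\rm TV}(\wh\theta,\theta^*)\ge c\,\delta^2$.
\end{proposition}

For random predictors, (B1) reduces to a condition on the cell counts. Along a sequence of designs, assume:
\begin{itemize}
\item[(B3)] The $x_{ii'j}$ are independent copies of a vector $x$ for which $M=E(xx^T)$ is finite and nonsingular.
\item[(B4)] The intercept-only model with the same cell counts satisfies (B1) with a fixed constant, and $\delta\log(m+m')\to0$.
\end{itemize}
Let $C_\B$ be the lower right block of $M^{-1}$ corresponding to $x_\B$. Write $\Cs(A,B)=2\mathsf D_d^+(A\otimes B)\mathsf D_d^{+T}$, where $\mathsf D_d^+$ is the Moore--Penrose inverse of the duplication matrix.

\begin{corollary}\label{cor:clt}
Assume (B2)--(B4). Then (B1) holds for a fixed $\gamma$ with probability tending to one. For $m_*\ge m_0$, the bound in Theorem \ref{thm:main}, applied conditionally on the predictors, is $o_P(\delta)$. It is $O_P(\delta^2)$ if $E\|x\|^4<\infty$. If $m_*\to\infty$ then, with second moments only,
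$$
\begin{bmatrix}
(\Omega^0)^{-1/2}(\wh\beta_\A-\beta_\A^0)\\
\{(\sigma^2)^0C_\B/N\}^{-1/2}(\wh\beta_\B-\beta_\B^0)\\
\{\Cs(\Sigma^0,\Sigma^0)/m\}^{-1/2}\vech(\wh\Sigma-\Sigma^0)\\
\{\Cs((\Sigma')^0,(\Sigma')^0)/m'\}^{-1/2}\vech\{\wh\Sigma'-(\Sigma')^0\}\\
(N/2)^{1/2}\{\wh\sigma^2/(\sigma^2)^0-1\}
\end{bmatrix}\stackrel{D}{\longrightarrow}N(0,I).
$$
\end{corollary}

We add several remarks.
\begin{enumerate}
\item The last display is the conclusion of Result 1 of JWG. Their assumptions give $m\asymp m'\to\infty$ and $n_{ii'}\ge cN/(mm')$. These imply (B2) and (B4), because $F^TF=W$ for a balanced intercept-only design. Condition (B3) is their predictor model, together with the invertibility of $M$ that their statement presupposes. Thus their additional regularity conditions can be dropped, as can the requirements $n\to\infty$ and $n/m\to0$.
\item In their setting $\delta\asymp(mn)^{-1}$. For REML, Theorem \ref{thm:main} then places each diagonal entry of $\wh\La_1$ within $o_P(1/m)$ of a scaled $\chi^2_{m-1}$ law. The skewness of that law prevents any normal approximation from having error of smaller order than $m^{-1/2}$.
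\item Theorem \ref{thm:main} allows $m$ and $m'$ to stay fixed while the cells grow. The estimators are then inconsistent, yet the approximation error tends to zero.
\item The first part of (B1) says that the fixed effects, row contrasts and column contrasts are not close to collinear. It allows very sparse tables: those in Proposition \ref{prop:sharp} have three occupied cells per row. Under (B1) we always have $\eta\le1/\gamma$, so the error is $O(\delta)$ however $X_\B$ was generated.
\end{enumerate}

\section{Nested/Crossed Differences Beyond the Leading Term}\label{sec:nested}

Since Theorem \ref{thm:main} controls moments, it yields expansions of the actual covariance matrices of the estimators. In this section all parameters take their true values and we omit the superscript. Let $\Xs$ denote the predictors, and put
$$M_\A=E(x_\A x_\A^T),\qquad \Pi=\{m\Sigma^{-1}+m'(\Sigma')^{-1}\}^{-1}.$$
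Let $\tau_0$, $\tau_1$ and $\tau_2$ be the values of $NK_{00}$, $NR_1/m$ and $NR_2/m'$ in the intercept-only model. These scalars depend only on the cell counts. They are bounded under (B4) and equal $1$ for balanced data.

\begin{theorem}\label{thm:cov}
Assume (B3), (B4) and $m\asymp m'\to\infty$. Then
\begin{align*}
\Cov(\wh\beta\mid\Xs)&=\bd(\Omega,O)+\frac{\sigma^2}{N}\big\{M^{-1}+(\tau_0-1)\bd(M_\A^{-1},O)\big\}+o_P(N^{-1}),\\
\Cov(\vech\wh\Sigma\mid\Xs)&=\frac{\Cs(\Sigma,\Sigma)}{m}
+\Big\{(1-2\iota)\frac{\Cs(\Sigma,\Sigma)}{m^2}+2\iota\,\Cs(\Pi,\Pi)\Big\}
+\frac{2\tau_1\sigma^2\Cs(\Sigma,M_\A^{-1})}{N}+\mathcal E,
\end{align*}
and
$$\Cov(\vech\wh\Sigma,\vech\wh\Sigma'\mid\Xs)=2\iota\,\Cs(\Pi,\Pi)+\mathcal E,$$
where each $\mathcal E$ is $O_P(m^{-3})+o_P(N^{-1})$. The expansion for $\wh\Sigma'$ has $(\Sigma',m',\tau_2)$ in place of $(\Sigma,m,\tau_1)$, with the same $\Pi$.
\end{theorem}

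Under the assumptions of JWG we have $N\asymp m^2n=o(m^3)$, so every remainder is $o_P(N^{-1})$. The nested second terms of Maestrini \textit{et al.} (2024) have the order of the reciprocal sample size. The same is true here for the fixed effects, since
$$\Cov(\wh\beta_\A\mid\Xs)=\frac{\Sigma}{m}+\frac{\Sigma'}{m'}+\frac{\tau_0\sigma^2M_\A^{-1}}{N}+o_P(N^{-1}).$$
This confirms that part of the JWG conjecture. For the ML estimator of $\Sigma$, however, the $N^{-1}$ term comes third. It is smaller by a factor of order $n$ than $2\Cs(\Pi,\Pi)$, which involves both groupings and has no nested counterpart.

The new term has a simple interpretation. The average row effect and the average column effect enter the responses only through their sum, and $\Pi$ is the conditional covariance matrix of either average given that sum. REML discards this component of the data, and the coupling disappears.

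The difference remains if asymptotic covariance is taken to mean inverse Fisher information. In the balanced intercept-only model the information for $\La$ is $\frac12\mbox{diag}(\nu_a/\La_a^2)+uu^T/(2\Gamma^2)$, with $u=(1/m,1/m',-1/N)^T$. For $m\asymp m'$, the Sherman--Morrison formula gives the $\Sigma$ entry of the inverse information as
$$\frac{2\Sigma^2}{m}+\frac{2\Sigma^2}{m^2}\Big\{1-\Big(\frac{\Sigma}{m\Omega}\Big)^2\Big\}+\frac{4\sigma^2\Sigma}{N}+O(m^{-3}).$$
Its second term is positive and of exact order $m^{-2}$.

\section{Statistical Utility}\label{sec:utility}

Theorem \ref{thm:main} gives confidence bounds for the random effect variances. Let $\wh T$ consist of the right-hand sides of (\ref{eq:pivot}) evaluated at $\wh\La$. For REML, simply $\wh T_1=\wh\Sigma+\wh\sigma^2R_1$ and $\wh T_3=\wh\sigma^2$. Given $v\ne0$ and $0<q<1$, let $c_q$ be the $(1-q)$-quantile of $\chi^2_{m-1}$ and put
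$$\wh u_q=\frac{(m-1)\,v^T\wh T_1v}{c_q}-\wh T_3\,v^TR_1v.$$

\begin{corollary}\label{cor:ci}
Under the conditions of Theorem \ref{thm:main},
$\big|P(v^T\Sigma^0v\le\wh u_q)-q\big|\le C\eps$, where $C$ may also depend on $q$.
\end{corollary}

Two such bounds give an interval. Apart from the fitted model, they require only the least squares matrix $(F^TF)^{-1}$. In the JWG setting with four moments, the coverage error in each tail is $O_P\{(mn)^{-2}\}$.

\section{Concluding Remarks}\label{sec:conc}

Up to an error of order $\eps$, the cell counts and predictors affect the law of the estimators only through $m$, $m'$, $N$ and the three small matrices $K_{00}$, $R_1$ and $R_2$. The argument uses Gaussian responses, so it does not cover the non-Gaussian models of Lyu \textit{et al.} (2024). We have not evaluated the constants, and they are not uniform as $\Sigma^0$ or $(\Sigma')^0$ approaches singularity, where the methods of Ekvall \& Bottai (2025) apply. Proposition \ref{prop:sharp} shows that the $\delta^2$ term is needed. We make no such claim for the $\delta\eta$ term.

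\section*{References}

\bib Baayen, R.H., Davidson, D.J. \& Bates, D.M. (2008). Mixed-effects modeling with crossed random effects for subjects and items. \textit{Journal of Memory and Language}, \textbf{59}, 390--412.
\bib Bally, V. \& Caramellino, L. (2014). On the distances between probability density functions. \textit{Electronic Journal of Probability}, \textbf{19}, no.\ 110.
\bib Ekvall, K.O. \& Bottai, M. (2025). Uniform inference in linear mixed models. arXiv:2507.19633.
\bib Jiang, J. (1996). REML estimation: asymptotic behavior and related topics. \textit{The Annals of Statistics}, \textbf{24}, 255--286.
\bib Jiang, J. (2025). Asymptotic distribution of maximum likelihood estimator in generalized linear mixed models with crossed random effects. \textit{The Annals of Statistics}, \textbf{53}, 1298--1318.
\bib Jiang, J., Wand, M.P. \& Ghosh, S. (2024). Precise asymptotics for linear mixed models with crossed random effects. arXiv:2409.05066, version dated September 2025.
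\bib Kackar, R.N. \& Harville, D.A. (1984). Approximations for standard errors of estimators of fixed and random effects in mixed linear models. \textit{Journal of the American Statistical Association}, \textbf{79}, 853--862.
\bib Lyu, Z., Sisson, S.A. \& Welsh, A.H. (2024). Increasing dimension asymptotics for two-way crossed mixed effect models. \textit{The Annals of Statistics}, \textbf{52}, 2956--2978.
\bib Lyu, Z., Sisson, S.A. \& Welsh, A.H. (2025). On the inverse of covariance matrices for unbalanced crossed designs. arXiv:2512.09273.
\bib Maestrini, L., Bhaskaran, A. \& Wand, M.P. (2024). Second term improvement to generalised linear mixed model asymptotics. \textit{Biometrika}, \textbf{111}, 1077--1084.
\bib Marcus, A.W., Spielman, D.A. \& Srivastava, N. (2015). Interlacing families I: bipartite Ramanujan graphs of all degrees. \textit{Annals of Mathematics}, \textbf{182}, 307--325.
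\bib Miller, J.J. (1977). Asymptotic properties of maximum likelihood estimates in the mixed model of the analysis of variance. \textit{The Annals of Statistics}, \textbf{5}, 746--762.
\bib Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \textit{Probability and Analysis}, Lecture Notes in Mathematics \textbf{1206}, 167--241. Berlin: Springer.
\bib Shedden, M. \& Ekvall, K.O. (2026). Score-based confidence intervals for variance-covariance parameters in linear mixed models. arXiv:2610.04181.
\bib Thomas, J.D. \& Hultquist, R.A. (1978). Interval estimation for the unbalanced case of the one-way random effects model. \textit{The Annals of Statistics}, \textbf{6}, 582--587.
\bib Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. \textit{Foundations of Computational Mathematics}, \textbf{12}, 389--434.
\bib Wong, W.H. \& Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \textit{The Annals of Statistics}, \textbf{23}, 339--362.

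\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\centerline{\Large\bf Supplement}

\section{Derivation of Theorem \ref{thm:main}}

\subsection{Notation}

Positive constants $c$ and $C$ depend only on the quantities listed in Theorem \ref{thm:main}, and on a moment order $l$ where one appears. Only finitely many orders are used. We enlarge $m_0$ and reduce $\delta_0$ as needed; in particular $\nu_3\ge N/2$. Note that $N^{-2}\le\delta^2\le\eps\le C\delta$.

Call an event \emph{negligible} if its probability is at most $N^C(C\delta)^{cm_*}+Ce^{-cN}$. By (B2), $N\le2e^{m_*}/\delta$, so
$$N^l(C\delta)^{cm_*}\le(2/\delta)^l\{e^l(C\delta)^c\}^{m_*}.$$
Hence a negligible event has probability below any prescribed power of $1/N$, once $m_0$ is large and $\delta_0$ is small.

Let $\mathcal S$ be the space of triples $B=(B_1,B_2,B_3)$ of symmetric matrices of orders $d$, $d$ and $1$. It carries the inner product $\langle A,B\rangle=\sum_a\nu_a\tr(A_aB_a)$, and $\nabla$ is the corresponding gradient in $\La$. Triples are multiplied componentwise. Put
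$$D(B)=\bd(I_{\nu_1}\otimes B_1,\ I_{\nu_2}\otimes B_2,\ B_3I_{\nu_3}),$$
whose Frobenius norm is $\|D(B)\|_F=\|B\|_\nu$.

Write $(F^TF)^{-1}F^TY=(b,y_1,y_2)$. Let $y_3$ hold the coordinates of $Y$ in an orthonormal basis for the orthogonal complement of the range of $F$, and put $y=(y_1,y_2,y_3)$. Conformably with $y$, define
$$\wt K=\bd\big([K_{ab}]_{1\le a,b\le2},O\big),\qquad K_0=[K_{01}\ K_{02}\ O],\qquad \Delta=\wt K-D(R_1,R_2,0),$$
$$V(B)=D(B)+B_3\Delta,\qquad \Phi(\La)=\Gamma(\La)-\La_3^2K_0V(\La)^{-1}K_0^T.$$
We abbreviate $V(\La)$ and $D(\La)$ to $V$ and $D$. Thus $V=D(\Sigma,\Sigma',\sigma^2)+\sigma^2\wt K$. The definition of $R_a$ gives the cancellation on which the proof depends:
\begin{equation}\label{eq:cancel}
\tr\{D(B)\Delta\}=0\quad\mbox{for every triple $B$, symmetric or not.}
\end{equation}
By (B1), $(F^TF)^{-1}\preceq(\gamma W)^{-1}$. Therefore, for $a,b\in\{1,2\}$,
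\begin{equation}\label{eq:blocks}
\|K_{00}\|\le C/N,\qquad \|K_{ab}\|+\|\Delta_{ab}\|\le C\sqrt{\nu_a\nu_b}/N,\qquad \|\wt K\|+\|\Delta\|+\|R_a\|\le C\delta.
\end{equation}
Also $\tr(F^TF)\le3N/\gamma$, so that on the parameter space
\begin{equation}\label{eq:lower}
V\succeq c\sigma^2I/N,\qquad K_{00}\succeq(X^TX)^{-1}\succeq cI/N.
\end{equation}

Define $J=\{I+\La_3^0\Delta(D^0)^{-1}\}^{1/2}$ by the binomial series. Conjugating by $(D^0)^{1/2}$ shows that $JD^0J^T=V^0$. By Lemma \ref{lem:reduce} below, $z=J^{-1}y$ is $N(0,D^0)$. Split its $a$th block into $\nu_a$ equal subvectors $z_{ai}$ and set $T_a=\nu_a^{-1}\sum_iz_{ai}z_{ai}^T$. This $T$ has the law in (\ref{eq:ideal}), and we use it to construct $\La^*$. The maps $z_a\mapsto(O_a\otimes I)z_a$, with each $O_a$ orthogonal, preserve both $T$ and the law of $z$. Averaging over them gives
\begin{equation}\label{eq:condmean}
E(zz^T\mid T)=D(T).
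\end{equation}

We compare the two criteria
\begin{align*}
L(\La,z)&=\log\det V+z^TJ^TV^{-1}Jz+\iota\log\det\Phi,\\
L^*(\La,z)&=\log\det D+z^TD^{-1}z+\iota\log\det\Gamma\\
&=\textstyle\sum_a\nu_a\{\log\det\La_a+\tr(\La_a^{-1}T_a)\}+\iota\log\det\Gamma.
\end{align*}
The matrix derivatives of $\log\det\Gamma$ in $\La_1$ and $\La_2$ are $Q/m$ and $Q/m'$. Since $\Gamma$ is linear in $\La$, Euler's identity gives the derivative in $\La_3$. It follows that (\ref{eq:pivot}) is the equation $\nabla L^*=0$. Put
$$G=L-L^*,\qquad \bar G(\La,T)=E\{G(\La,z)\mid T\},\qquad L_s=L^*+sG,\quad 0\le s\le1.$$

For positive definite triples define the convex function $\rho(\La)=\sum_a\tr(\La_a+\La_a^{-1})$. We work in the region
$$\mathcal R=\{(\La,z):\rho(\La)\le6\delta^{-\alpha},\ \rho(T)\le6\delta^{-\alpha}\},$$
where $f\lesssim g$ means $\|f\|\le C\{\rho(\La)+\rho(T)\}^Cg$. The exponents in these bounds do not depend on $\alpha$. We fix $\alpha\in(0,\frac12)$, before $m_0$ and $\delta_0$, so small that each of the finitely many quantities $\lesssim\delta$ that we need to be small is at most $C\delta^{1/2}$ on $\mathcal R$. Derivatives are measured as multilinear forms, using $\|\cdot\|_\nu$ for triples and the Euclidean norm for $z$.

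Lastly, put $\kappa=1+\|T-\La^0\|_\nu$, $\mathcal U=\{z:\rho(T)<3\delta^{-\alpha}\}$ and $\chi=\chi_0\{\delta^\alpha\rho(T)\}$. Here $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Thus $\chi$ has compact support in $\mathcal U$.

\subsection{Lemmas}

The following lemmas are proved in Section \ref{sec:lemproofs}. The first two rewrite the problem and keep the global maximizer away from extreme values.

\begin{lemma}\label{lem:reduce}
We have $y\sim N(0,V^0)$ and $\Phi=\{X^T\Cov(Y)^{-1}X\}^{-1}$. The estimator $\wh\La$ minimizes $L$ over the parameter space, and $\wh\beta=b-\wh\La_3K_0V(\wh\La)^{-1}y$. The vector $\wt\beta=b-\La_3^0K_0(V^0)^{-1}y$ is $N(\beta^0,\Phi^0)$ and independent of $y$. Moreover,
\begin{equation}\label{eq:K0}
\|(\Gamma^0)^{-1/2}K_0\|^2\le C\eps.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:global}
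(a) $E\rho(T)^l+E\kappa^l\le C$, and $\{\rho(T)>\delta^{-\alpha}\}$ is negligible.

(b) A global maximizer exists almost surely, and $E\omega(\wh\theta)^l+E\omega(\theta^*)^l\le CN^{4l}$.

(c) The event $\{\rho(\wh\La)>\delta^{-\alpha}\}$ is negligible.
\end{lemma}

The next lemma shows that $G$ is a perturbation of order $\delta$ whose conditional mean has the smaller order $\eps$.

\begin{lemma}\label{lem:deriv}
On $\mathcal R$, the point $\La$ is interior to the parameter space, and the following hold for all $B\in\mathcal S$.

(a) With $t=\max_a\|\La_a^{-1/2}B_a\La_a^{-1/2}\|$, the first two derivatives of $\log\det\Gamma$ in direction $B$ are at most $3pt$ and $9pt^2$ in absolute value.

(b) $V^{-1}\lesssim1$ and $V(B)V^{-1}y\lesssim\|B\|_\nu$. The derivatives in $(\La,z)$ of orders two to five are $\lesssim1$ for $L^*$ and $\lesssim\delta$ for $G$. The first two derivatives in $z$ of $T$ and $\chi$ are $\lesssim1$.

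(c) $\langle\nabla G,B\rangle\lesssim\delta\sum_a\nu_a\|B_a\|$.

(d) The second derivatives of $\bar G$ in $(\La,T)$ are $\lesssim\eps$, and $\nabla\bar G\lesssim\eps(\kappa+\|\La-\La^0\|_\nu)$.
\end{lemma}

The fourth lemma supplies a smooth path from $\La^*$ to $\wh\La$.

\begin{lemma}\label{lem:path}
For $z\in\mathcal U$ and $0\le s\le1$, the function $L_s$ has a unique minimizer $\La(s)$ in $\mathcal B(T)$. It is interior, smooth in $(s,z)$ and even in $z$. Furthermore:

(a) The Hessian $\Hs_s=\nabla^2L_s(\La(s),z)$ has $\Hs_s^{-1}\lesssim1$, and the first three derivatives of $\La(s)$ in $z$ are $\lesssim1$.

(b) $\La(0)$ is the only solution of (\ref{eq:pivot}) in $\mathcal B(T)$, so $\La(0)=\La^*$, and $\|\La(0)-T\|_\nu\lesssim m_*^{-1/2}$. If $\rho(\wh\La)\le\delta^{-\alpha}$ then $\wh\La=\La(1)$.

(c) With $\zeta=\delta+\|\nabla G(\La(0),z)\|_\nu$,
$$\|\La(s)-\La^0\|_\nu\lesssim\kappa+\zeta,\qquad \nabla G(\La(s),z)\lesssim\zeta,\qquad E(\zeta^l1_{\mathcal U})\le C\delta^l.$$
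\end{lemma}

The last lemma is needed only for random predictors.

\begin{lemma}\label{lem:random}
Under (B3) and (B4), condition (B1) holds for a fixed $\gamma$ with probability tending to one, and $\eta=o_P(1)$. If $E\|x\|^4<\infty$ then $\eta=O_P(\delta)$. Up to $o_P(1)$ terms,
$$NK_{00}=M^{-1}+(\tau_0-1)\bd(M_\A^{-1},O),\qquad \frac NmR_1=\tau_1M_\A^{-1},\qquad \frac N{m'}R_2=\tau_2M_\A^{-1}.$$
\end{lemma}

\subsection{Approximation for the Covariance Parameters}

We prove that every Borel function $\psi$ on $\mathcal S$ with $|\psi(\La)|\le(1+\|\La-\La^0\|_\nu)^r$ satisfies
\begin{equation}\label{eq:covTV}
|g(1)-g(0)|\le C\eps,\qquad\mbox{where } g(s)=E\{\chi\,\psi(\La(s))\}.
\end{equation}
The difference $g(1)-g(0)$ is the integral of $\psi$ against a finite signed measure with compact support. It therefore suffices to treat smooth $\psi$, provided that no bound on its derivatives is used. We take coordinates in an orthonormal basis $\{B^{(k)}\}$ of $\mathcal S$, whose dimension $d(d+1)+1$ is fixed.

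\vskip2mm\noindent\underline{\em Integration by parts}\vskip2mm

Say that a function on $\mathcal U$ has \emph{size} $u$ if it and its first two derivatives in $z$ are $\lesssim u$. Sizes multiply under products. By Lemmas \ref{lem:deriv}(b) and \ref{lem:path}(a), $\chi$ and $\Hs_s^{-1}$ have size $1$. So does the vector field $D(B^{(k)})z$, because $\|D(B)z\|^2\le\|B\|_\nu^2\rho(T)$.

Let $\partial_k$ denote differentiation along this field. For smooth $f$ with compact support, Gaussian integration by parts gives $E(\partial_kf)=E(\varsigma_kf)$, where
$$\varsigma_k=z^T(D^0)^{-1}D(B^{(k)})z-\tr D(B^{(k)})=\sum_a\nu_a\tr\{(\La_a^0)^{-1}B_a^{(k)}(T_a-\La_a^0)\}.$$
This function has size $\kappa$.

Let $\mathcal A$ be the matrix whose $k$th column is $\partial_k\La(s)$. Since $\partial_kT=B^{(k)}T+TB^{(k)}$, differentiation of $\nabla L_s(\La(s),z)=0$ gives
$$\Hs_s\mathcal AB=\La(s)^{-1}(BT+TB)\La(s)^{-1}-s\,\frac{\partial\nabla G}{\partial z}D(B)z,\qquad B\in\mathcal S.$$
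We have $\langle BT+TB,B\rangle\ge2\|B\|_\nu^2/\rho(T)$, so the first linear map on the right has inverse $\lesssim1$. The second map is $\lesssim\delta$. Hence $\mathcal A$ is invertible with $\mathcal A^{-1}\lesssim1$, and Lemma \ref{lem:path}(a) shows that $\mathcal A^{-1}$ has size $1$.

Write $\psi_j$ for the partial derivatives of $\psi$. The chain rule gives $\psi_j(\La(s))=\sum_k(\mathcal A^{-1})_{kj}\partial_k\{\psi(\La(s))\}$. Thus, for smooth $f$ with compact support in $\mathcal U$,
\begin{equation}\label{eq:ibp}
E\{f\,\psi_j(\La(s))\}=E\{\psi(\La(s))\,\mathcal I_jf\},\qquad
\mathcal I_jf=\sum_k(\varsigma_k-\partial_k)\{(\mathcal A^{-1})_{kj}f\}.
\end{equation}
If $f$ and its first derivative are $\lesssim u$, then $\mathcal I_jf\lesssim\kappa u$. If $f$ has size $u$, then $\mathcal I_i\mathcal I_jf\lesssim\kappa^2u$.

\vskip2mm\noindent\underline{\em The second derivative of $g$}\vskip2mm

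Dots denote derivatives in $s$. Differentiating the stationarity equation twice gives
$$\dot\La=-\Hs_s^{-1}\nabla G,\qquad
\ddot\La=-\Hs_s^{-1}\{2\nabla^2G\,\dot\La+\nabla^3L_s[\dot\La,\dot\La]\},$$
with all terms evaluated at $(\La(s),z)$. By Lemmas \ref{lem:deriv}(b) and \ref{lem:path}, the factors $\nabla G$, $\nabla^2G$ and $\nabla^3L_s$ have sizes $\zeta$, $\delta$ and $1$. Since $\delta\le\zeta$, it follows that $\dot\La$ has size $\zeta$ and $\ddot\La$ has size $\zeta^2$. Now
$$g''(s)=E\big[\chi\{\nabla^2\psi(\La(s))[\dot\La,\dot\La]+\langle\nabla\psi(\La(s)),\ddot\La\rangle\}\big].$$
Apply (\ref{eq:ibp}) twice to the first term and once to the second. Then H\"older's inequality and Lemmas \ref{lem:global}(a) and \ref{lem:path}(c) give
$$|g''(s)|\le CE\{\rho(T)^C(\kappa+\zeta)^r\kappa^2\zeta^21_{\mathcal U}\}\le C\delta^2,\qquad 0\le s\le1.$$

\vskip2mm\noindent\underline{\em The first derivative of $g$ at zero}\vskip2mm

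Each of $\chi$, $\La(0)$ and $\Hs_0$ is a function of $T$. Conditioning on $T$ therefore gives
$$g'(0)=-E\big\{\chi\,\langle\nabla\psi(\La(0)),\Hs_0^{-1}\nabla\bar G(\La(0),T)\rangle\big\}.$$
By Lemmas \ref{lem:deriv}(d) and \ref{lem:path}(a,b), the function $\chi\Hs_0^{-1}\nabla\bar G(\La(0),T)$ and its first derivative in $z$ are $\lesssim\eps\kappa$. One application of (\ref{eq:ibp}) gives $|g'(0)|\le C\eps E\{\rho(T)^C\kappa^{r+2}\}\le C\eps$. Taylor's theorem now proves (\ref{eq:covTV}).

\subsection{Final Steps for the Derivation of Theorem \ref{thm:main}}

It remains to include the fixed effects. On $\mathcal U$, put $B=\La(1)-\La^0$ and
$$\xi=(\Gamma^0)^{-1/2}K_0\big\{\La_3^0(V^0)^{-1}y-\La_3(1)V(\La(1))^{-1}y\big\}.$$
The vector in braces equals $-B_3(V^0)^{-1}y+\La_3(1)V(\La(1))^{-1}V(B)(V^0)^{-1}y$. It is $\lesssim\|B\|_\nu$, by Lemma \ref{lem:deriv}(b) and $y\lesssim\sqrt N$. So (\ref{eq:K0}) and Lemma \ref{lem:path}(c) give $\xi\lesssim\eps^{1/2}(\kappa+\zeta)$.

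Outside a negligible event we have $\chi=1$ and $\wh\theta=(\wt\beta+(\Gamma^0)^{1/2}\xi,\La(1))$. By Lemmas \ref{lem:global} and \ref{lem:path}(c) and the Cauchy--Schwarz inequality,
$$E\phi(\wh\theta)=E\big\{\chi\,\phi\big(\wt\beta+(\Gamma^0)^{1/2}\xi,\La(1)\big)\big\}+O(\eps).$$
The vector $(\Gamma^0)^{-1/2}(\wt\beta-\beta^0)$ is independent of $z$ and has the $N(0,S)$ density $\varphi_S$, where $\|S-I\|\le C\eps$ by (\ref{eq:K0}). Also $\xi$ is odd in $z$, while $\chi$ and $\La(1)$ are even. The last expectation therefore equals
$$E\Big[\chi\int\phi\big(\beta^0+(\Gamma^0)^{1/2}u,\La(1)\big)\,\frac{\varphi_S(u-\xi)+\varphi_S(u+\xi)}{2}\,du\Big].$$
The terms linear in $\xi$ cancel, and Taylor's theorem gives
$$\int(1+\|u\|)^r\Big|\frac{\varphi_S(u-\xi)+\varphi_S(u+\xi)}{2}-\varphi_I(u)\Big|\,du\le C\eps+C\|\xi\|^2(1+\|\xi\|)^r.$$
Put $\psi(\La)=E\phi(\beta^*,\La)$, so that $|\psi(\La)|\le C(1+\|\La-\La^0\|_\nu)^r$. The bound on $\xi$ and H\"older's inequality give $E\phi(\wh\theta)=g(1)+O(\eps)$. By Lemmas \ref{lem:global} and \ref{lem:path}(b), $E\phi(\theta^*)=g(0)+O(\eps)$. Theorem \ref{thm:main} follows from (\ref{eq:covTV}).\qed

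\section{Derivation of the Remaining Results}

\subsection{Proof of Corollary \ref{cor:clt}}

The statements about (B1) and the size of the bound follow from Lemma \ref{lem:random}. By Theorem \ref{thm:main} with $r=0$, it suffices to prove the normal limit for $\theta^*$, conditionally on the predictors.

We have $K_{00}=O_P(1/N)$ and $\|(\Omega^0)^{-1}\|=o(N)$, and the lower right block of $NK_{00}$ tends to $C_\B$ in probability. So the standardized $\beta^*$ is normal with covariance $I+o_P(1)$. It is independent of $\La^*$. Lemmas \ref{lem:global}(a) and \ref{lem:path}(b) give $\|\La^*-T\|_\nu=o_P(1)$, and the central limit theorem applies to the independent $T_a$. Since $R_a=O_P(\delta)$ and $\nu_3/N\to1$, returning from $\La$ to $(\Sigma,\Sigma',\sigma^2)$ does not change the limit.\qed

\subsection{Proof of Theorem \ref{thm:cov}}

Condition on predictors that satisfy (B1); condition (B2) holds eventually. By Lemmas \ref{lem:global} and \ref{lem:path}(b), $E\omega(\theta^*)^2\le C$. Theorem \ref{thm:main} with $r=2$ then shows that the covariance matrices of the standardized $\wh\theta$ and $\theta^*$ differ by $O(\eps)$. On the original scale they differ by $O(\eps/m)=O\{(\delta+\eta)/N\}=o_P(1/N)$. We may therefore work with $\theta^*$. The first expansion follows from $\Cov(\beta^*)=\Gamma^0$ and Lemma \ref{lem:random}.

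Write (\ref{eq:pivot}) as $T_a=\La_a+\iota g_a(\La)/\nu_a$. Block inversion gives $Q=(\Omega+\sigma^2R_0)^{-1}$, where $R_0$ is a Schur complement in $K_{00}$ and so is $O(1/N)$. Hence the $g_a$ have bounded derivatives of every order on a neighborhood of $\La^0$ of fixed radius; in this proof we use unweighted norms. By the identity $A-A(A+A')^{-1}A=\{A^{-1}+(A')^{-1}\}^{-1}$,
$$g_1=\La_1-m\Pi(\La)+O(\delta),\qquad g_2=\La_2-m'\Pi(\La)+O(\delta),\qquad \Pi(\La)=(m\La_1^{-1}+m'\La_2^{-1})^{-1}.$$
The remainders also have first derivatives of order $\delta$.

By the inverse function theorem and Lemma \ref{lem:path}(b), $\La^*=T+\iota k(T)/m$ for $T$ in a smaller fixed neighborhood, where $k$ and its first three derivatives are bounded. The chance that $T$ falls outside this neighborhood is $O(e^{-cm})$, and always $0\preceq\La_a^*\preceq\frac32T_a$. The third and fourth order mixed moments of the entries of $B=T-\La^0$ are $O(m^{-2})$. Taylor expansion therefore shows that replacing $k$ by its linearization at $\La^0$ changes covariances by $O(m^{-3})$.

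Up to coefficient errors $O(m^{-2}+\delta/m)$, the resulting linear part of $\La_a^*$, for $a=1,2$, is
$$(1-\iota/\nu_a)B_a+\iota\Xi,\qquad
\Xi=\Pi\{m\Sigma^{-1}B_1\Sigma^{-1}+m'(\Sigma')^{-1}B_2(\Sigma')^{-1}\}\Pi.$$
The $B_a$ are independent, and the Wishart covariance formula gives
$$\Cov\{\vech(AB_aA^T),\vech B_a\}=\Cs(A\La_a^0,A\La_a^0)/\nu_a.$$
Consequently, up to errors $O(m^{-3}+\delta/m^2+\delta^2/m)$,
\begin{gather*}
\Cov(\vech B_1)=\Big(\frac1m+\frac1{m^2}\Big)\Cs(\Sigma,\Sigma)+\frac{2\sigma^2}{m}\Cs(\Sigma,R_1),\\
\Cov(\vech\Xi,\vech B_a)=\Cs(\Pi,\Pi),\qquad \Cov(\vech\Xi)=0,
\end{gather*}
and similarly for $B_2$. To pass to $\Sigma$ and $\Sigma'$ we subtract $\La_3^*R_a$. This adds errors of the same order, since $R_a=O(\delta)$, the variance of $\La_3^*$ is $O(1/N)$, and its covariances with $\La_1^*$ and $\La_2^*$ are $O(m^{-2})$. Both $\delta/m^2$ and $\delta^2/m$ are $o(1/N)$. Collecting terms and substituting for $R_a$ from Lemma \ref{lem:random} completes the proof.\qed

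\subsection{Proof of Corollary \ref{cor:ci}}

Equations (\ref{eq:pivot}) hold at $\La^*$ outside a negligible event. By Theorem \ref{thm:main} we may therefore replace $\wh T$ by $T$ at a cost $O(\eps)$. The coverage event becomes
$$\frac{\nu_1v^TT_1v}{v^T\La_1^0v}\ge c_q(1+w),\qquad w=(T_3-\La_3^0)\frac{v^TR_1v}{v^T\La_1^0v}.$$
The left side is $\chi^2_{\nu_1}$ and independent of $w$, while $Ew=0$ and $Ew^2\le C\delta^2/N$. By Fourier inversion, the derivative of the $\chi^2_{\nu_1}$ density is at most $C/\nu_1$ in absolute value. Also $c_q\le C\nu_1$. A second order expansion in $w$ shows that the probability is $q+O(\nu_1\delta^2/N)=q+O(\delta^3)$.\qed

\subsection{Proof of Proposition \ref{prop:sharp}}

Marcus \textit{et al.} (2015) show that, for infinitely many $m$, there is a simple $3$-regular bipartite graph on $m+m$ vertices whose biadjacency matrix has singular values $3$ and $\mu_1,\ldots,\mu_{m-1}\le2\sqrt2$. Put $n$ observations in each cell that is an edge, and none elsewhere. Then $\delta=2/(3n)$. In the bases of singular vectors, $F^TF$ is the direct sum of the scalar $N$ and the matrices
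$$n\begin{bmatrix}3&\mu_j\\ \mu_j&3\end{bmatrix},\qquad 1\le j\le m-1.$$
So (B1) holds with $\gamma=1-2\sqrt2/3$, and $\La_1^0=\La_2^0$; call this common value $\lambda^0$. Since $\sum_j\mu_j^2=3m-9$, the off-diagonal entries of the inverses give $\|\Delta\|_F^2\ge cm\delta^2$.

Fix a large $n$ and let $m\to\infty$. Theorem \ref{thm:main} with $r=1$ gives $\|\wh\La-\La^0\|_\nu=O_P(1)$. If $\|B\|_\nu=1$, then $\|V(B)\|=O(m^{-1/2})$ and $\|V(B)\|_F\asymp1$. Hence $\langle\nabla L(\La^0),B\rangle$ is a centered Gaussian quadratic form that satisfies Lyapunov's condition. For the same reason, the entries of $\nabla^2L(\La^0)$ have variance $O(1/m)$, and $\nabla^3L=O_P(m^{-1/2})$ uniformly near $\La^0$. Expanding $\nabla L(\wh\La)=0$ shows that $\wh\La$ is asymptotically normal about $\La^0$, with covariance inverse to the information $\frac12\tr\{V^{-1}V(B)V^{-1}V(B')\}$ at $\La^0$.

Use the coordinates $\lambda=(\La_1+\La_2)/2$, $\La_1-\La_2$ and $\La_3$. By the symmetry of the $2\times2$ blocks, the second is orthogonal to the other two. The $2\nu_1$ eigenvalues $t_j$ of $\Delta$ on its first two blocks are $O(\delta)$ and sum to zero. Therefore
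$$I_{\lambda\lambda}=\tfrac12\sum_j(\lambda^0+t_j)^{-2}\ge(1+c\delta^2)\frac{\nu_1}{(\lambda^0)^2},\qquad
\frac{I_{\lambda3}^2}{I_{33}}\le\frac{C(m\delta)^2}{N}\le Cm\delta^3.$$
For large $n$, the asymptotic variance of $\wh\lambda$ is thus at most $(1-c\delta^2)(\lambda^0)^2/\nu_1$. In contrast, $\lambda^*=(T_1+T_2)/2$ is asymptotically normal with variance $(\lambda^0)^2/\nu_1$. The probabilities that they give to the interval $\lambda^0(1\pm\nu_1^{-1/2})$ eventually differ by at least $c\delta^2$.\qed

\section{Proofs of Lemmas}\label{sec:lemproofs}

\subsection{Proof of Lemma \ref{lem:reduce}}

Let $\bar U$ and $\bar U'$ be the average row and column effects. The contrasts $w_1=\sum_ih_i\otimes U_i$ and $w_2=\sum_{i'}h'_{i'}\otimes U'_{i'}$ have covariances $I\otimes\Sigma$ and $I\otimes\Sigma'$. They are independent of each other and of $\bar U+\bar U'\sim N(0,\Omega)$. Model (\ref{eq:model}) is a regression on $F$ with coefficient vector $(\beta_\A+\bar U+\bar U',\beta_\B,w_1,w_2)$. Hence $(b,y)$ is normal with mean $(\beta,0)$ and
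$$\Cov(b)=\Gamma,\qquad \Cov(b,y)=\sigma^2K_0,\qquad \Cov(y)=V.$$
So $b\mid y\sim N(\beta+\sigma^2K_0V^{-1}y,\Phi)$. The map $Y\mapsto(b,y)$ is a linear bijection that does not involve the parameters. Comparing the terms quadratic in $\beta$ identifies $\Phi^{-1}$ with $X^T\Cov(Y)^{-1}X$, and maximizing over $\beta$ leaves $-L/2$ plus a constant. This proves everything except (\ref{eq:K0}).

Let $A=K_{00}-(X^TX)^{-1}$. Block inversion gives $A=K_0\wt K^+K_0^T$, so $K_0K_0^T\preceq C\delta A$. The upper left block of $A$ has norm at most $C/N$. Its lower right block is
$$\{X_\B^T(I-P_Z)X_\B\}^{-1}-\{X_\B^T(I-P_\A)X_\B\}^{-1},$$
which has norm at most $(C/N)^2N\eta$. As $A\succeq0$, we obtain $A\preceq(C/N)\bd(I_d,\eta I)$. By (\ref{eq:lower}), $\Gamma^0\succeq c\bd(I_d/m_*,I/N)$. Thus $A\preceq C(\delta+\eta)\Gamma^0$, which gives (\ref{eq:K0}).\qed

\subsection{Proof of Lemma \ref{lem:global}}

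(a) The diagonal entries of $T_a$ and $T_a^{-1}$ are distributed as bounded multiples of $\chi^2_{\nu_a}/\nu_a$ and $\nu_a/\chi^2_{\nu_a-d_a+1}$, where $d_a$ is the order of $T_a$. Chernoff's bounds give $P\{\rho(T)>t\}\le(C/t)^{m_*/4}$. This proves both claims about $\rho(T)$. The bound for $\kappa$ is the usual moment bound for normalized sums of independent variables.

(b) Put $N_\iota=N-p+\iota p$. Since $\Cov(Y)\succeq\sigma^2I$, we have $\Phi\succeq\sigma^2(X^TX)^{-1}$, and so
$$L\ge N_\iota\log\sigma^2+\|y_3\|^2/\sigma^2+\log\det(V/\sigma^2)-\iota\log\det(X^TX).$$
The third term is bounded below, and diverges when $(\|\Sigma\|+\|\Sigma'\|)/\sigma^2$ does. Thus $L$ attains its minimum whenever $y_3\ne0$.

In the rest of this part, $V$ is evaluated at a minimizer. Both $V$ and $\Phi$ are homogeneous of degree one in $\La$, so optimality under rescaling gives $y^TV^{-1}y=N_\iota$. With (\ref{eq:lower}), this implies
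\begin{equation}\label{eq:sigbound}
\|y_3\|^2/N\le\wh\sigma^2\le C\|y\|^2.
\end{equation}
Suppose that $\wh\Sigma$ has eigenvalue $\lambda>0$ with unit eigenvector $v$. Let $S$ be $I_{\nu_1}\otimes v$, padded with zero rows to conform with $y$. The derivative of $L$ with respect to this eigenvalue vanishes, and $\Phi$ is nondecreasing in it. Hence
$$(\lambda+\wh\sigma^2\|\wt K\|)^{-1}\le\tr(S^TV^{-1}S)\le\|S^TV^{-1}y\|^2.$$
The identity $\lambda S^T=S^TV-\wh\sigma^2S^T\wt K$ and (\ref{eq:lower}) give $\lambda\|S^TV^{-1}y\|\le CN\|y\|$. So $\lambda^2\le CN^2\|y\|^2(\lambda+\wh\sigma^2)$. The same argument applies to $\wh\Sigma'$, and therefore
\begin{equation}\label{eq:Sigbound}
\|\wh\Sigma\|+\|\wh\Sigma'\|\le CN^2\|y\|^2.
\end{equation}
Also $\|(\Gamma^0)^{-1/2}(\wh\beta-b)\|\le CN\|y\|$ by (\ref{eq:lower}) and (\ref{eq:K0}), while $b\sim N(\beta^0,\Gamma^0)$. Since $cI\preceq V^0\preceq CI$, the moment bound for $\wh\theta$ follows. That for $\theta^*$ follows from $\La^*\in\mathcal B(T)$.

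(c) Outside an event of probability $Ce^{-cN}$ we have $\|y\|^2\le CN$ and $\|y_3\|^2\ge cN$. Then (\ref{eq:sigbound}) and (\ref{eq:Sigbound}) place the estimator in the set where $c\le\sigma^2\le CN$ and $\|\Sigma\|+\|\Sigma'\|\le CN^3$. There is a deterministic net of at most $N^C$ triples such that each $(\Sigma,\Sigma',\sigma^2)$ in this set is exceeded by a net point, with componentwise differences between $0$ and $N^{-2}I$. To construct it, round the entries to mesh $N^{-2}/(2d)$ and add $N^{-2}I/2$.

Let $V^+$ correspond to the net point for the estimator. By (\ref{eq:lower}),
$$V(\wh\La)\preceq V^+\preceq(1+C/N)V(\wh\La).$$
Write $f^+$, $\wh f$ and $f^0$ for the centered normal densities with covariances $V^+$, $V(\wh\La)$ and $V^0$. Since $L(\wh\La)\le L(\La^0)$, $\Phi(\wh\La)\succeq cI/N$ and $\Phi^0\preceq CI$, we have
\begin{equation}\label{eq:LR}
f^+(y)\ge c\wh f(y)\ge cN^{-p/2}f^0(y).
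\end{equation}

Suppose that $\rho(\wh\La)>\delta^{-\alpha}$. We claim that there is a subspace of dimension at least $m_*-1$ on which the Rayleigh quotient of $V^+$ is everywhere at least $c\delta^{-\alpha}$, or everywhere at most $C\delta^\alpha$. If $\wh\sigma^2>\delta^{-\alpha}$, take the third block. Otherwise $\|V^+-D(\wh\La)\|\le C\delta^{1-\alpha}\le C\delta^\alpha$, and we take $\mathbb R^{\nu_a}\otimes v$ for an extreme eigenvector $v$ of one of the $\wh\La_a$.

Fix any net point with such a subspace. By the Courant--Fischer theorem, at least $m_*-1$ of the eigenvalues $\lambda_j$ of $(V^0)^{-1}V^+$ satisfy $\min(\lambda_j,1/\lambda_j)\le C\delta^\alpha$. Hence
$$E\sqrt{f^+(y)/f^0(y)}=\prod_j\Big(\frac{2\sqrt{\lambda_j}}{1+\lambda_j}\Big)^{1/2}\le(C\delta^{\alpha/4})^{m_*-1}.$$
By Markov's inequality, (\ref{eq:LR}) has probability at most $CN^{p/4}(C\delta^{\alpha/4})^{m_*-1}$ at this point. A union bound over the net completes the proof.\qed

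\subsection{Proof of Lemma \ref{lem:deriv}}

On $\mathcal R$, (\ref{eq:blocks}) gives $\La_3R_a\preceq\La_a/2$. So $\Sigma\succeq\La_1/2$ and $\Sigma'\succeq\La_2/2$, and $\La$ is interior.

(a) We have $\pm(B_1-B_3R_1)\preceq t(\La_1+\La_3R_1)\preceq3t\Sigma$, and similarly for the second component. Therefore
\begin{equation}\label{eq:Gam}
\pm\Gamma(B)\preceq3t\,\Gamma(\La).
\end{equation}
This proves (a). It also shows that derivatives of $\log\det\Gamma$ of any fixed positive order are $\lesssim1$.

We next dispose of the term $\log\det\Phi-\log\det\Gamma$ in $G$. Apply (\ref{eq:Gam}) at the base points $\La$ and $\La^0$. It shows that $(\Gamma^0)^{-1/2}\Gamma(\Gamma^0)^{-1/2}$, its inverse and its derivatives are $\lesssim1$. The Neumann series gives $V^{-1}\lesssim1$. So, by (\ref{eq:K0}), the matrix $(\Gamma^0)^{-1/2}(\Gamma-\Phi)(\Gamma^0)^{-1/2}$ and its first five derivatives are $\lesssim\eps$. Hence the first five derivatives of $\log\det\Phi-\log\det\Gamma$ are $\lesssim\eps$. This suffices for each of (b)--(d), and we may take $\iota=0$ from now on.

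(b) For vectors conformable with $y$, introduce the second norm $\|v\|_*^2=\sum_a\|v_a\|^2/\nu_a$. Then $\|z\|_*^2\le\rho(T)$. By (\ref{eq:blocks}), for $a=1,2$,
$$\frac{\|(\Delta v)_a\|}{\sqrt{\nu_a}}\le\frac CN\sum_{b=1}^2\sqrt{\nu_b}\,\|v_b\|\le C\delta\|v\|_*.$$
Thus $\Delta$ has operator norm at most $C\delta$ for both $\|\cdot\|$ and $\|\cdot\|_*$. The Neumann and binomial series give $V^{-1}-D^{-1}\lesssim\delta$ and $J-I\lesssim\delta$ in both operator norms. For $\|B\|_\nu=1$ we have $|B_3|\le CN^{-1/2}$, and so
\begin{equation}\label{eq:unit}
\|D(B)\|_F=1,\quad \|B_3\Delta\|_F\le C\delta,\quad \|D(B)v\|\le\|v\|_*,\quad \|B_3\Delta v\|\le C\delta\|v\|_*.
\end{equation}
It follows that, in the Euclidean norm,
\begin{equation}\label{eq:end}
D(B)D^{-1}z\lesssim1,\qquad V(B)V^{-1}Jz-D(B)D^{-1}z\lesssim\delta.
\end{equation}

A derivative of $L$ of order at least two, in unit directions, is a bounded linear combination of terms
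$$\tr\{V^{-1}V(B^1)\cdots V^{-1}V(B^j)\}\ \ (j\ge2)\qquad\mbox{and}\qquad
u^TJ^TV^{-1}V(B^1)V^{-1}\cdots V(B^j)V^{-1}Ju'.$$
Here each of $u$ and $u'$ is either $z$ or a unit vector, and $j$ is at least the number of them that equal $z$. The same derivative of $L^*$ is obtained by putting $\Delta=0$ and $J=I$. In a trace, bound two of the factors $V(B^i)$ in the Frobenius norm and the rest in the spectral norm. In a bilinear term, group each $z$ with its nearest factor $V(B^i)$ and use (\ref{eq:end}). Every term is then $\lesssim1$. Replacing the factors one at a time by their $\Delta=0$ versions changes it by $\lesssim\delta$.

Finally, $\langle T,B\rangle=z^TD(B)z$. So (\ref{eq:unit}) bounds the derivatives of $T$, and the chain rule bounds those of $\chi$.

(c) Put $v=V^{-1}Jz$ and $v^*=D^{-1}z$. Then
$$\langle\nabla G,B\rangle=\tr\{(V^{-1}-D^{-1})D(B)\}-(v-v^*)^TD(B)(v+v^*)+B_3\{\tr(V^{-1}\Delta)-v^T\Delta v\}.$$
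We have $\|v^*\|_*\lesssim1$ and $\|v-v^*\|_*\lesssim\delta$. So the first two terms are $\lesssim\delta\sum_a\nu_a\|B_a\|$. The third is $\lesssim\delta N|B_3|$, and $N\le2\nu_3$.

(d) By (\ref{eq:condmean}), $\bar G$ is $\log\det V+\tr\{J^TV^{-1}JD(T)\}$ minus the same expression with $\Delta=0$. Its second derivatives in unit directions $B$ and $B'$ are combinations of
\begin{gather*}
\tr\{V^{-1}V(B)V^{-1}V(B')\},\qquad \tr\{J^TV^{-1}V(B)V^{-1}JD(B')\},\\
\tr\{J^TV^{-1}V(B)V^{-1}V(B')V^{-1}JD(T)\},
\end{gather*}
each minus its value at $\Delta=0$. Expand $J$ and $V^{-1}$ to first order in $\Delta$, with remainders $\lesssim\delta^2$ in the spectral norm, and substitute $V(B)=D(B)+B_3\Delta$. The terms free of $\Delta$ cancel. Matrices of the form $D(\cdot)$ are closed under products and transposition, so each term linear in $\Delta$ equals $\tr\{D(A)\Delta\}$ for some triple $A$. It vanishes by (\ref{eq:cancel}). All remaining terms are $\lesssim\delta^2$, on applying the Frobenius bounds in (\ref{eq:unit}) to the two factors that involve $B$ and $B'$.

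Since $JD^0J^T=V^0$, we have $\nabla\bar G(\La^0,\La^0)=0$. Integrate the second derivative bound along the segment from $(\La^0,\La^0)$ to $(\La,T)$, on which $\rho$ is controlled by convexity. This gives the bound on $\nabla\bar G$.\qed

\subsection{Proof of Lemma \ref{lem:path}}

If $\La\in\mathcal B(T)$ then $\rho(\La)\le2\rho(T)$, so $(\La,z)\in\mathcal R$. Also $2T_a-\La_a\succeq\La_a/3$. The second derivative of $\log\det\La_a+\tr(\La_a^{-1}T_a)$ in direction $B_a$ is therefore at least $\frac13\|\La_a^{-1/2}B_a\La_a^{-1/2}\|_F^2$. By Lemma \ref{lem:deriv}(a,b), for large $m_0$ and small $\delta_0$,
\begin{equation}\label{eq:convex}
\nabla^2L_s\succeq c\,\rho(T)^{-2}I\quad\mbox{on the compact convex set }\mathcal B(T).
\end{equation}
So the minimizer is unique. It is even in $z$ because $L_s$ is.

Let $\La$ be either this minimizer or any stationary point of $L_s$ with $(\La,z)\in\mathcal R$. Let $B$ have $B_a=T_a-\La_a$ as its only nonzero component, and put $t=\|\La_a^{-1/2}B_a\La_a^{-1/2}\|$. By Lemma \ref{lem:deriv}(a,c),
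$$0\le\langle\nabla L_s,B\rangle\le-\nu_at^2+3pt+Cs\delta^{1/2}\nu_at.$$
Hence
\begin{equation}\label{eq:interior}
t\le3p/\nu_a+Cs\delta^{1/2}\le1/10.
\end{equation}
This holds for each $a$, so $\La$ is interior to $\mathcal B(T)$.

In particular $\La(s)$ is stationary. The implicit function theorem, (\ref{eq:convex}) and Lemma \ref{lem:deriv}(b) give smoothness and (a). The first claims in (b) follow from (\ref{eq:convex}) and (\ref{eq:interior}) with $s=0$. If $\rho(\wh\La)\le\delta^{-\alpha}$, then $\wh\La$ is interior to the parameter space and so is stationary for $L_1$. It lies in $\mathcal B(T)$ by (\ref{eq:interior}), and so equals $\La(1)$.

For (c), we have $\nabla L_s(\La(0),z)=s\nabla G(\La(0),z)$, so (\ref{eq:convex}) gives $\|\La(s)-\La(0)\|_\nu\lesssim\zeta$. With part (b) and Lemma \ref{lem:deriv}(b), this proves the first two bounds.

Let $f$ be a coordinate of $\chi\nabla G(\La(0),z)$, extended by zero. Conditioning on $T$ and using Lemma \ref{lem:deriv}(d) gives $|Ef|\le C\eps\le C\delta$. Lemma \ref{lem:deriv}(c) gives the crude bound $\zeta\le C\sqrt N$ on $\mathcal U$. Since $\chi$ is constant where $\rho(T)\le\delta^{-\alpha}$,
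$$\partial f/\partial z\lesssim\delta+\sqrt N\,1\{\rho(T)>\delta^{-\alpha}\}.$$
For a smooth function $f$ of a standard Gaussian vector and $l\ge1$, the Gaussian Poincar\'e inequality (Pisier, 1986, Theorem 2.2) states that $E|f-Ef|^l\le C_lE\|\partial f/\partial z\|^l$, with $C_l$ independent of the dimension. It applies to our $z$ after rescaling, because $\|D^0\|\le C$. With Lemma \ref{lem:global}(a), it yields $E|f|^l\le C\delta^l$. The part of $\mathcal U$ on which $\chi\ne1$ is negligible, and the crude bound handles $\zeta$ there. Thus $E(\zeta^l1_{\mathcal U})\le C\delta^l$.\qed

\subsection{Proof of Lemma \ref{lem:random}}

Put $A=F^TF$ and $\bar A=EA$. Each row $f^T$ of $F$ is a linear function of its predictor $x$, so $\bar A$ is a linear, order preserving function of $M$. Replacing $M$ by $\lambda_{\min}(M)I$ and using (B4) gives $\bar A\succeq cW$. Also $f^TW^{-1}f\le2\delta\|x\|^2$.

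We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It concerns a sum $S$ of independent positive semidefinite $k\times k$ matrices, each of norm at most $u$. With $\mu=\lambda_{\min}(ES)$ and $0<t<1$, it gives
$$P\{\lambda_{\min}(S)\le(1-t)\mu\}\le k\exp\{-t^2\mu/(2u)\}.$$
Given $t$, choose $a$ with $E[xx^T1\{\|x\|\le a\}]\succeq(1-t)M$. Apply the bound to the sum of $\bar A^{-1/2}ff^T\bar A^{-1/2}1\{\|x\|\le a\}$ over the rows. Here $\mu\ge1-t$, $u\le Ca^2\delta$ and $k\le p(m+m')$. Since $\delta\log(m+m')\to0$ and $t$ is arbitrary,
\begin{equation}\label{eq:chernoff}
\wt A=\bar A^{-1/2}A\bar A^{-1/2}\succeq\{1-o_P(1)\}I.
\end{equation}
Together with the law of large numbers for $\tr(X^TX)$, this gives (B1).

Let $\Theta$ be any deterministic positive semidefinite matrix of trace one. The variable $\tr(\Theta\wt A)$ is nonnegative, has mean one and is at least $1-o_P(1)$. It therefore tends to one in probability. Jensen's inequality and (\ref{eq:chernoff}) give
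$$1/\tr(\Theta\wt A)\le\tr(\Theta\wt A^{-1})\le1+o_P(1).$$
Equivalently, $\tr(\Theta A^{-1})/\tr(\Theta\bar A^{-1})\to1$ in probability for every deterministic sequence of nonzero $\Theta\succeq0$. Quadratic forms in $K_{00}$, $R_1$ and $R_2$ are traces of this type. By polarization we may compute $NK_{00}$, $NR_1/m$ and $NR_2/m'$ from $\bar A^{-1}$, with error $o_P(1)$.

Replace $x_\B$ by $\wt x_\B=x_\B-E(x_\B x_\A^T)M_\A^{-1}x_\A$. After reordering, $\bar A$ becomes $\bd(A_1\otimes M_\A,NC_\B^{-1})$, where $A_1$ is the intercept-only version of $F^TF$. Inverting and undoing this change of coordinates gives the three stated formulas. In particular, both $N^{-1}X_\B^T(I-P_Z)X_\B$ and $N^{-1}X_\B^T(I-P_\A)X_\B$ tend to $C_\B^{-1}$ in probability, so $\eta=o_P(1)$.

Finally, let $F_Z$ and $W_Z$ be $F$ and $W$ with the $X_\B$ coordinates removed, and let $\wt X_\B$ have rows $\wt x_\B^T$. Since $(P_Z-P_\A)X_\A=0$, under (B1) we have
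$$N\eta\le\|P_Z\wt X_\B\|_F^2\le\gamma^{-1}\|W_Z^{-1/2}F_Z^T\wt X_\B\|_F^2.$$
The last matrix is a sum of $N$ independent terms, which are centered because $E(x_\A\wt x_\B^T)=0$. If $E\|x\|^4<\infty$, each has expected squared norm at most $C\delta$. Hence $\eta=O_P(\delta)$.\qed

\end{document}
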